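# Removing Sparse Corruption from Low Rank Data without Locating the Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N_1\times N_2$ data matrix

$$D=L+S+C,$$

where $L$ has rank $r$, $S$ corrupts a random fraction $\rho$ of the entries, and the non-zero columns of $C$ are outliers. We show that $S$ can be removed before the outliers are found, even when they cannot be found at all. For every $\rho<1/2$, a deterministic polynomial-time algorithm recovers the inliers to any prescribed precision, and exactly for integer data, outside a small fraction of the rows and columns. The matrix $L$ need not be incoherent or well conditioned. The outliers may be adversarial and may form all but a polynomially small fraction of the columns. For a constant fraction of inliers the rank can be of order $\sqrt{\min(N_1,N_2)}$, and this exponent is optimal under the planted clique conjecture. Under general position conditions, a randomized implementation recovers the entire decomposition while reading only a few rows and columns.

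## I. Introduction

Robust Principal Component Analysis (PCA) has developed around two kinds of corruption, one affecting individual entries and the other affecting whole data points. Each has its own theory of exact recovery. Much less is known when they occur together.

### A. Element-wise corruption

When $D=L+S$, convex programming recovers $L$ if its row and column spaces are incoherent [2], [3]. Two results without incoherence are relevant here. Kelner et al. [4] complete an arbitrary low rank matrix from random entries on 99% of its rows and columns. Their model has neither gross errors nor outliers. Diakonikolas, Park and Tzamos [5] solve linear regression exactly when a random fraction $\rho<1/2$ of the responses is arbitrary. They rescale the data in the manner of Forster [6], which requires clean covariates.

### B. Column-wise corruption

When $D=L+C$, Outlier Pursuit tolerates an $O(1/r)$ fraction of arbitrary outliers for incoherent $L$ [7]. A majority of outliers can be handled if they are random [8] or in general position [9], [10]. List-decoding methods allow an adversarial majority under distributional assumptions on the inliers [11], [12]. These guarantees do not cover a constant fraction of gross errors in every inlier.

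### C. Simultaneous corruption

The three-term problem was mentioned, but not pursued, in [13]. Rahmani and Atia [1] asked for an exact decomposition in the presence of many outliers. They proposed to locate the outliers by $\ell_1$-norm minimization and then decompose the remaining columns, and they gave a randomized version of this method.

Their analysis concerns a single regression on a block of linearly dependent columns, and it relies on the rows of that block which contain no error. For inliers in general position, the expected number of such rows is at most $(1-\rho)^rN_1$. For constant $\rho$, they disappear once $r\gg\log N_1$. No guarantee for the whole decomposition is given in [1]. Statistical procedures such as [14] also treat both corruptions, but do not address exact recovery.

### D. Notation

Let $N=\min(N_1,N_2)$, $\bar N=\max(N_1,N_2)$ and $\kappa=1-2\rho$. The symbol $\operatorname{avg}$ denotes an average over all values of an index, and $\circ$ the entrywise product. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

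Single bars denote normalized matrix norms:

$$\langle A,A'\rangle=\operatorname{avg}A_{ij}A'_{ij},\qquad |A|_1=\operatorname{avg}|A_{ij}|,\qquad |A|_2^2=\langle A,A\rangle .$$

The *normalized singular values* of $A$ are those of $A/\sqrt{N_1N_2}$. Their sum is $|A|_*$ and the largest is $|A|_{\rm op}$. Minimizing over factorizations $A_{ij}=u_i^Tv_j$, we have [15]

$$|A|_*=\min\big(\operatorname{avg}\|u_i\|^2\,\operatorname{avg}\|v_j\|^2\big)^{1/2},\qquad \gamma(A):=\min\,\max_{i,j}\|u_i\|\|v_j\|. \tag{1}$$

The max-norm $\gamma(A)$ bounds both $|A|_*$ and every $|A_{ij}|$. A *mask* is a diagonal matrix with entries in $[0,1]$. Multiplication by a mask increases none of these norms.

Running times treat singular value decompositions and elementary functions as exact operations. Semidefinite programs are only solved approximately.

### E. The identifiability problem

**1.** *Distinguishing $L$ from $S$.* A matrix with one non-zero entry is both sparse and of low rank. Without assumptions on $L$, some rows and columns must be exempt from recovery, as in [4].

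**2.** *Distinguishing outliers from inliers.* Arbitrary outliers may follow low rank models of their own, so the inlier set is not determined by $D$. We therefore ask for one matrix that is correct for every admissible inlier set. Its rank must be allowed to exceed $r$.

**3.** *The corruption rate.* A matrix of fair random bits is a corruption, at rate $1/2$, of both the zero matrix and the all-ones matrix. Hence $\rho<1/2$ is necessary.

### F. Data model

**Data Model 1.** The data matrix is $D=L+S+C$, where:

1. For some set $J$ of inlier columns, $L$ and $S$ vanish outside $J$, and $C$ vanishes on $J$.
2. $\operatorname{rank}(L)\le r$.
3. $S$ vanishes outside a random set $\Omega$, which contains each position independently with probability $\rho<1/2$.

An adversary may choose $J$, $L$, $C$ and the values of $S$ after seeing $\Omega$.

### G. Summary of contributions

- We remove $S$ under Data Model 1, outside a small fraction of the rows and columns (Theorem 2 and Corollary 3). To our knowledge, this is the first polynomial-time exact recovery guarantee that allows both a constant rate of gross errors and an adversarial majority of outliers for an arbitrary low rank matrix.
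- We show that the exponent $1/2$ in the admissible rank is optimal under the planted clique conjecture (Proposition 4).
- Under general position conditions, we recover all of $L$, $S$ and $C$ from a sketch whose size depends only polylogarithmically on the dimensions (Theorem 5).

The results are theoretical. The constants, and the degree of the polynomial in Theorem 5, are large.

### H. Paper organization

Section II states the main result. Section III presents the method and its randomized implementation. The proofs are in the appendix.

## II. Correcting sparsely corrupted data among arbitrary outliers

### A. Theoretical result

Only one property of the support is used.

**Definition 1.** A set $\Omega$ is *$(\rho,\eta)$-diffuse* if $|\mathcal P_\Omega A|_1\le\rho|A|_1+\eta|A|_*$ for every matrix $A$.

**Lemma 1.** *The set $\Omega$ of Data Model 1 is $(\rho,4/\sqrt N)$-diffuse with probability at least $1-e^{-\bar N}$.*

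**Definition 2.** Fix $D$, $r$, $\rho$, $\eta$ and an integer $T\ge1$. We call $(J,L)$ an *inlier pair* if $L$ vanishes outside the columns $J$, has rank at most $r$ and entries in $[-1,1]$, and the set

$$\{(i,j):j\in J,\ |D_{ij}-L_{ij}|>2^{-T}\}$$

is $(\rho,\eta)$-diffuse.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $r\ge 1$, $0\le\rho<1/2$, $\eta>0$ and $\varepsilon_1,\varepsilon_2\in(0,1)$ satisfy*

$$r\eta\le c_0\,\kappa\,\varepsilon_1^4\varepsilon_2^6. \tag{2}$$

*On any input $D$, Algorithm 1 stops after $O(T\bar N)$ iterations and returns a matrix $\hat L$ of rank at most $2\lceil96r/\varepsilon_2\rceil$. For every inlier pair $(J,L)$,*

$$|\hat L_{ij}-L_{ij}|\le\eta^{-1}2^{-0.9T} \tag{3}$$

*for all rows $i$ and all $j\in J$, except in at most $\varepsilon_1N_1$ rows and $\varepsilon_2N_2$ columns.*

The exceptional sets depend on the pair and are not part of the output. The bounds on their sizes do not depend on $T$.

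**Corollary 3.** *Let $D$ follow Data Model 1, and let $L$ have integer entries bounded in absolute value by $\Lambda$. Suppose*

$$r\le\tfrac14c_0\,(1-2\rho)\,\varepsilon_1^4\varepsilon_2^6\sqrt N .$$

*With probability at least $1-e^{-\bar N}$ over $\Omega$, a deterministic algorithm running in time $\operatorname{poly}(\bar N,\log\Lambda)$ returns a matrix that equals $L$ on the inlier columns, except in at most $\varepsilon_1N_1$ rows and $\varepsilon_2N_2$ columns.*

*Proof.* Clip $D/\Lambda$ to $[-1,1]$. By Lemma 1, Theorem 2 applies with $\eta=4/\sqrt N$. Choose $T=O(\log(\Lambda N))$ so that the right side of (3) is below $1/(2\Lambda)$, and round $\Lambda\hat L$. ∎

**Remark 1.** Suppose the inliers form a fraction $\alpha$ of the columns, and take $\varepsilon_1=0.01$ and $\varepsilon_2=0.01\alpha$. Then 99% of the inliers are recovered on 99% of the rows whenever $r\le c\kappa\alpha^6\sqrt N$. For bounded rank, $\alpha$ can be of order $N^{-1/12}$.

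### B. Optimality of the rank

In the bipartite planted clique problem, we observe an $N\times N$ matrix of independent Bernoulli$(\rho)$ entries. We must decide whether a uniformly random $k\times k$ submatrix has been overwritten with ones. For fixed $\rho$ and $\zeta>0$, it is conjectured that no polynomial-time test has constant advantage when $k=\lceil N^{1/2-\zeta}\rceil$.

**Proposition 4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for fixed $\rho,\zeta\in(0,1/2)$. Suppose a polynomial-time algorithm attains the conclusion of Corollary 3 with probability $0.9$ for $N_1=N_2=N$, $\Lambda=1$, $\varepsilon_1=\varepsilon_2=\varepsilon_0$ and $r=N^{1/2+\zeta}$. Then the conjecture is false.*

Planted clique was used for lower bounds on matrix decomposition in [18]. Our reduction plants additional cliques, an idea from [19].

## III. Proposed method

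The method maintains an estimate $\hat L$ and a weight for each row and column. It alternates between lowering some weights and improving the estimate by one bit in the weighted coordinates.

Given a weighted residual $Y$, the basic step is the convex program

$$\min_H\ |Y-H|_1\quad\text{subject to}\quad\gamma(H)\le1. \tag{4}$$

By the minimax theorem, its value is the maximum of $\langle Z,Y\rangle-\gamma^*(Z)$ over matrices $Z$ with entries in $[-1,1]$, where $\gamma^*$ is the dual norm. By semidefinite duality, $\gamma^*(Z)$ is the least $g\ge0$ for which there are probability vectors $\lambda,\mu$ with

$$\big\langle Z,(u_i^Tv_j)_{ij}\big\rangle\le\frac g2\Big(\sum_i\lambda_i\|u_i\|^2+\sum_j\mu_j\|v_j\|^2\Big)\quad\text{for all }u_i,v_j. \tag{5}$$

Thus we can compute in polynomial time a feasible $H$ and a tuple $(Z,g,\lambda,\mu)$ satisfying (5) and

$$|Y-H|_1\le\langle Z,Y\rangle-g+\eta. \tag{6}$$

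The second ingredient is ridge leverage. The row and column scores of a matrix $A$ are

$$\ell_i=[AA^T(I+AA^T)^{-1}]_{ii},\qquad \ell'_j=[A^TA(I+A^TA)^{-1}]_{jj}.$$

Each family sums to $d(A)=\sum_k s_k^2/(1+s_k^2)$, where the $s_k$ are the singular values of $A$.

With a small absolute constant $c_1$, the parameters are

$$R=\Big\lceil\frac{96r}{\varepsilon_2}\Big\rceil,\quad \tau=\frac{512\eta}{\varepsilon_2},\quad \delta=c_1(\varepsilon_1\varepsilon_2)^{4/3},\quad \sigma=\frac\delta R,\quad B=\frac{\varepsilon_1T}{100},\quad s=\frac{\varepsilon_1}{100\bar N}.$$

> **Algorithm 1: Correction by reweighting**
>
> **Initialization.** Set $\hat L=0$, $t=0$, and $p_i=q_j=0$ for all $i,j$.
>
> Column $j$ is *active* while $q_j\le B$. The weight $W_{ij}$ is $\eta2^te^{-p_i-q_j}$ if $j$ is active, and zero otherwise. To *damp by* $(\lambda,\mu)$ is to add $sN_1\lambda_i$ to each $p_i$ and $sN_2\mu_j$ to each $q_j$.
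>
> Repeat until $t=T$ or no column is active:
>
> **1. Fitting.** Put $X=W\circ\hat L$ and $Y=W\circ D-X$. Solve (4) to accuracy (6), with $H$, $Z$ and $\mu$ supported on the active columns. If $g>\tau$, damp by $(\lambda,\mu)$ and start the next iteration.
>
> **2. Rank test.** Compute the scores of $A=(X+H)/(\sigma\sqrt{N_1N_2})$. If $d(A)>R$, damp by $(\ell/d(A),\ell'/d(A))$ and start the next iteration.
>
> **3. Update.** Obtain $X'$ from $X+H$ by removing the normalized singular values below $\sigma$. Set $\hat L_{ij}=X'_{ij}/W_{ij}$ on the active columns and $\hat L_{ij}=0$ elsewhere. Increase $t$ by one.
>
> **Output:** $\hat L$.

*Insight for the method.* Each inlier pair has a potential, unknown to the algorithm, which measures its weighted error. An update doubles all weights but barely raises this potential. A damping step can place substantial mass on the inliers only by lowering it. Consequently, few inliers exhaust their budget $B$. Outliers can force rows to be damped, but they must spend their own budgets to do so.

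This accounting follows the filtering principle of robust statistics [16]. Discounting points of high leverage is related to [6], [9], [17].

### A. Randomized implementation and full decomposition

Full recovery requires conditions that exclude the first two ambiguities of Section I-E. For $\nu\in(0,1]$ and a large absolute constant $c_2$, set

$$n=\Big\lceil\frac{c_2r^2\ln(2\bar N)}{\nu\kappa^2}\Big\rceil,\qquad \varepsilon_2=\frac1{100n},\qquad R=\frac{96r}{\varepsilon_2},\qquad \varepsilon_1=\frac1{800R}.$$

Let $M$ be the least integer such that $M\ge800Rn$ and (2) holds with $\eta=4/\sqrt M$. Then $M=O(r^{10}n^{20}/\kappa^2)$.

**Assumption 1.**

(a) Every non-zero vector in the column space of $L$ has at least $\nu N_1$ non-zero entries. Every non-zero vector in its row space has at least $\nu N_2$.

(b) Every outlier differs from every vector in the column space of $L$ in at least half of its entries.

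(c) Every $8R\times8R$ submatrix of the outlier columns differs from every matrix of rank at most $2R$ in more than half of its entries.

For generic inliers, (a) holds with $\nu$ close to the inlier fraction. Condition (c) is rigidity in the sense of Valiant [20]. It strengthens the requirement in [1] that small sets of outliers be linearly independent. The submatrices that violate it form a set of dimension at most $28R^2+32R^2<64R^2$, so generic outliers satisfy (c). They also satisfy (b) when $r<N_1/2$. None of these conditions involves angles or magnitudes.

To *decode* a vector $y\in\mathbb R^{n'}$ in a subspace $\mathcal V$, we use a variant of [5]. Start with unit weights on the coordinates. While the orthogonal projector onto the weighted subspace has a diagonal entry above $8r/(\nu n')$, halve the weight of the first such coordinate. Then return a point of $\mathcal V$ closest to $y$ in the weighted $\ell_1$-norm.

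> **Algorithm 2: Randomized exact decomposition**
>
> All samples are uniform and without replacement.
>
> **1. Sketch.** Sample $M$ rows and $M$ columns. Apply Algorithm 1 to this submatrix of $D/\Lambda$ and multiply the output by $\Lambda$ to obtain $\hat L$. Choose $T$ so that the resulting error bound is at most $\xi=1/\big((2R+2)!\,(2\Lambda)^{2R}\big)$.
>
> **2. Verification.** Within the sketch, sample a set $I_0$ of $8R$ rows and a set $J_0$ of $n$ columns. A sketch column $j$ is *verified* if $\hat L(I_0,j)$ is entrywise within $\xi$ of an integer vector that is bounded by $\Lambda$ and agrees with $D(I_0,j)$ in at least half of its entries. Form $L_0$ on $I_0\times J_0$ from these integer vectors, with zeros in the unverified columns.
>
> **3. Column space learning.** Set the unverified columns of $D(:,J_0)$ to zero. Decode each row in the row space of $L_0$, and call the result $U$.
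>
> **4. Representation learning.** Decode each column of $D(I_0,:)$ in the column space of $L_0$. Write the result for column $j$ as $L_0z_j$.
>
> **5. Outlier detection.** Sample $n$ rows of $D$ independently of the previous steps. Declare $j$ an inlier if $Uz_j$ agrees with column $j$ on at least a fraction $1/2+\kappa/4$ of them. Otherwise set $z_j=0$.
>
> **Output:** the declared inliers and the factorization $U[z_1,\dots,z_{N_2}]$.

**Theorem 5.** *Let $D$ follow Data Model 1 and Assumption 1, with $J$ and $L$ fixed before $\Omega$ is drawn. Suppose $D$ and $L$ have integer entries bounded in absolute value by $\Lambda$, and $N\ge M$. With probability at least $0.9$, Algorithm 2 returns $J$ and $L$ exactly, in time $(N_1+N_2)\operatorname{poly}(M,\log\Lambda)$. It reads $O(M^2+R(N_1+N_2))$ entries of $D$.*

The matrices $S$ and $C$ are then the parts of $D-L$ on and off $J$.

## IV. Appendix

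### A. Proof of Lemma 1

Let $\omega_e$ be independent Bernoulli$(\rho)$ variables, and let $\mathcal A$ be a subset of the Euclidean unit ball. Put $f=\sup_{A\in\mathcal A}\sum_e(\omega_e-\rho)|A_e|$. Take an independent copy $\omega'$ and independent random signs $\chi_e$. Symmetrization and the contraction principle [21, Ch. 11] give

$$\mathbb Ef\le\mathbb E\sup_{A\in\mathcal A}\sum_e\chi_e|\omega_e-\omega'_e||A_e|\le\mathbb E\sup_{A\in\mathcal A}\sum_e\chi_eA_e .$$

The function $f$ is convex and 1-Lipschitz in $\omega$. Such a function of independent $[0,1]$-valued variables exceeds its mean by more than $z$ with probability at most $e^{-z^2/2}$ [21, Thm. 6.10]. Hence

$$\mathbb P\Big(f>\mathbb E\sup_{A\in\mathcal A}\sum_e\chi_eA_e+z\Big)\le e^{-z^2/2}. \tag{7}$$

Take $\mathcal A$ to be the unit ball of the ordinary nuclear norm. The expectation in (7) is then the mean spectral norm of a random sign matrix. By comparison with a Gaussian matrix, it is at most $\sqrt{\pi/2}\,(\sqrt{N_1}+\sqrt{N_2})$. With $z=\sqrt{2\bar N}$, we obtain $f\le4\sqrt{\bar N}$ with probability at least $1-e^{-\bar N}$. Normalizing gives $\eta=4/\sqrt N$. ∎

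### B. Proof of Theorem 2

Put $\beta=10^{-4}\varepsilon_1\varepsilon_2$. Since $\delta\log(1/\delta)=O(\delta^{3/4})$, we can fix $c_1$ so that

$$768\delta\le\varepsilon_2/32,\qquad 6\delta+64\delta\big(\lceil\log_2(1/\delta)\rceil+1\big)\le\beta. \tag{8}$$

With $c_0=c_1^3/50000$, condition (2) gives

$$\tau R\le\kappa\delta^3. \tag{9}$$

Each singular value kept in Step 3 contributes at least $1/2$ to $d(A)\le R$. Since $W$ is a product of row and column weights, $X$, $X'$ and $\hat L$ always have rank at most $2R$.

A damping step raises both $\operatorname{avg}p_i$ and $\operatorname{avg}q_j$ by $s$. It changes $q_j$ only for active columns, and by at most $B$. Thus $q_j\le2B$ throughout, and the number $K$ of damping steps satisfies

$$Ks=\operatorname{avg}p_i=\operatorname{avg}q_j\le2B. \tag{10}$$

This proves the bounds on the rank and the number of iterations.

Now fix an inlier pair $(J,L)$, and let $\Omega$ denote its diffuse set. Let $J_a$ be the currently active part of $J$. The *weighted error* $E$ equals $W\circ(L-\hat L)$ on $J_a$ and is zero elsewhere.

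#### 1) The potential

For any matrix $E$, define

$$\Psi(E)=\min_{E_{ij}=u_i^Tv_j}\Big[\operatorname{avg}\ln(1+\|u_i\|^2)+\operatorname{avg}\ln(1+\|v_j\|^2)\Big].$$

Vectors of dimension $N_1+N_2$ suffice, so the minimum is attained. For a minimizer, put

$$x_i=\frac{\|u_i\|^2}{1+\|u_i\|^2},\qquad y_j=\frac{\|v_j\|^2}{1+\|v_j\|^2},\qquad a_i=\sqrt{1-x_i},\qquad b_j=\sqrt{1-y_j}.$$

The *core* of $E$ is the matrix $G_{ij}=a_iE_{ij}b_j$. It has factors $\tilde u_i=a_iu_i$ and $\tilde v_j=b_jv_j$, whose squared norms are $x_i$ and $y_j$. In particular, $\gamma(G)\le1$.

**Lemma 6.**

(i) *Masks do not increase $\Psi$, and $\Psi(E+F)\le\Psi(E)+2|F|_*$.*

(ii) *$\operatorname{avg}x_i=\operatorname{avg}y_j=|G|_*$, and $\Psi(2E)\le\Psi(E)+2|G|_*$.*

(iii) *Damping by $(\lambda,\mu)$ lowers $\Psi(E)$ by at least $s\Gamma$, where*

$$\Gamma=\sum_i\lambda_ix_i+\sum_j\mu_jy_j .$$

*Proof.* (i) Masks shorten the factors. For the second claim, use (1) to factor $F$ with both mean squared norms equal to $|F|_*$. Concatenate these factors with those of $E$, and use $\ln(1+z+z')\le\ln(1+z)+z'$.

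(ii) For symmetric $V$, replace $u_i$ by $(I+hV)u_i$ and $v_j$ by $(I+hV)^{-1}v_j$. The derivative of the objective at $h=0$ must vanish for every $V$. Therefore

$$\operatorname{avg}\tilde u_i\tilde u_i^T=\operatorname{avg}\tilde v_j\tilde v_j^T=:\Sigma.$$

Polar decomposition of the two factor matrices shows that the non-zero normalized singular values of $G$ are the non-zero eigenvalues of $\Sigma$. Taking traces gives the equalities. Multiplying all vectors by $\sqrt2$ raises the terms of the objective by $\ln(1+x_i)\le x_i$ and $\ln(1+y_j)\le y_j$.

(iii) For $0\le h\le1/2$, multiplying $u_i$ by $e^{-h}$ lowers its term by

$$-\ln\big(1-(1-e^{-2h})x_i\big)\ge hx_i.$$

Take $h=sN_1\lambda_i$ and average over $i$. The columns are treated in the same way. Deactivating a column is an application of a mask. ∎

#### 2) The fitting inequality

By (5), $\langle Z,F\rangle\le g\gamma(F)$ for every $F$. Inequality (6) says that two non-negative gaps sum to at most $\eta$, so

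$$|Y-H|_1-\langle Z,Y-H\rangle\le\eta,\qquad g-\langle Z,H\rangle\le\eta. \tag{11}$$

**Lemma 7.** *Let $P,Q$ be masks, with $Q$ vanishing outside $J_a$, and let $F=P(E-H)Q$. Then*

$$\kappa|F|_1\le\langle Z,F\rangle+2\eta\gamma(F)+3\eta. \tag{12}$$

*If $g\le\tau$, then*

$$|F|_1\le(2\tau/\kappa)\max\{1,\gamma(F)\}. \tag{13}$$

*Proof.* The function $\phi_{ij}(z)=|z|-Z_{ij}z$ is non-negative, positively homogeneous and 2-Lipschitz. We have $|F|_1-\langle Z,F\rangle=\operatorname{avg}\phi_{ij}(F_{ij})$.

The positions in $\Omega$ contribute at most $2|\mathcal P_\Omega F|_1\le2\rho|F|_1+2\eta\gamma(F)$. At any other position with $j\in J_a$, we have $|Y_{ij}-E_{ij}|\le W_{ij}2^{-T}\le\eta$. Hence

$$\phi_{ij}(F_{ij})\le\phi_{ij}(E_{ij}-H_{ij})\le\phi_{ij}(Y_{ij}-H_{ij})+2\eta .$$

By (11), these positions contribute at most $3\eta$. This proves (12). Inequality (13) follows because $5\eta\le\tau$. ∎

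#### 3) The leverage inequality

We write $\ell(I)=\sum_{i\in I}\ell_i$, and similarly for other vectors.

**Lemma 8.** *Suppose the submatrix $A(I,J')$ equals a matrix of rank at most $r$ plus a matrix $\Delta$. Then*

$$\ell'(J')\le3r+3\ell(I^c)+24\|\Delta\|_F^2 .$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the graph $\{(z,Az)\}\subset\mathbb R^{N_2}\oplus\mathbb R^{N_1}$, and let $\Pi^\perp$ be the complementary projector. The diagonal entries of $\Pi$ are $1-\ell'_j$ on the column coordinates and $\ell_i$ on the row coordinates.

Suppose first that $\Delta=0$. Consider the vectors $(z,Az)$ with $z$ supported on $J'$ and $Az$ vanishing on $I$. They form a subspace of the graph that has dimension at least $|J'|-r$ and is supported on the coordinates $J'\sqcup I^c$. The trace of $\Pi$ over those coordinates is at least this dimension. Therefore

$$\ell'(J')\le r+\ell(I^c). \tag{14}$$

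In general, extend $\Delta$ by zeros and let $\Pi_0$ be the graph projector of $A_0=A-\Delta$. We have $\Pi^\perp(z,A_0z)=\Pi^\perp(0,-\Delta z)$, which gives $\|\Pi^\perp\Pi_0\|_F\le\|\Delta\|_F$. The two projectors have equal rank, so $\|\Pi-\Pi_0\|_F\le\sqrt2\|\Delta\|_F$.

The quantities $\sqrt{\ell'(J')}$ and $\sqrt{\ell(I^c)}$ are Frobenius norms of column submatrices of $\Pi^\perp$ and $\Pi$. Applying (14) to $A_0$ therefore yields

$$\sqrt{\ell'(J')}\le\sqrt r+\sqrt{\ell(I^c)}+2\sqrt2\|\Delta\|_F .$$

Square both sides and apply the Cauchy–Schwarz inequality. ∎

#### 4) Damping of the inliers lowers the potential

**Lemma 9.** *Every pair $(\lambda,\mu)$ used for damping satisfies $\mu(J)\le6\Gamma+\varepsilon_2/16$.*

*Proof.* Take $x,y,a,b,G$ for the current $E$. Reset $b_j=0$ for $j\notin J_a$, which leaves $G$ unchanged. Put $P=\operatorname{diag}(a)$, $Q=\operatorname{diag}(b)$ and

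$$F=P(E-H)Q=G-PHQ.$$

Then $\gamma(F)\le2$.

*Damping in Step 1.* Here $g>\tau$. Put $\bar b=\sum_j\mu_jb_j$, and factor $H$ with vectors of norm at most one. By (5),

$$\langle Z,H-HQ\rangle\le\frac g2\Big(1+\sum_j\mu_j(1-b_j)^2\Big)\le g-\frac{g\bar b}2 .$$

Apply (5) again, with the row factors multiplied by $\sqrt2(1-a_i)$ and the column factors by $b_j/\sqrt2$. Since $(1-a_i)^2\le x_i$,

$$\langle Z,HQ-PHQ\rangle\le g\sum_i\lambda_ix_i+\frac{g\bar b}4 .$$

Together with (11), these inequalities give

$$\langle Z,PHQ\rangle\ge\frac{g\bar b}4-g\sum_i\lambda_ix_i-\eta .$$

On the other hand, (12) gives $\langle Z,F\rangle\ge-7\eta$, and (5) gives $\langle Z,G\rangle\le g\Gamma/2$. Thus

$$\bar b\le2\Gamma+4\sum_i\lambda_ix_i+32\eta/g .$$

Since $b_j\ge1-y_j$ on $J_a$, we have $\mu(J)\le\bar b+\sum_j\mu_jy_j$. The claim follows because $32\eta/\tau=\varepsilon_2/16$.

*Damping in Step 2.* Here $g\le\tau$, so (13) gives $|F|_2^2\le2|F|_1\le8\tau/\kappa$. Let

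$$I=\{i:x_i\le1/2\},\qquad J'=\{j\in J_a:y_j\le1/2\}.$$

On $I\times J'$ we have $a_ib_j\ge1/2$ and $X+H=W\circ L-(E-H)$. Lemma 8 therefore applies to the matrix $A$ of Step 2. By (9), its perturbation satisfies

$$\|\Delta\|_F^2\le\frac{4|F|_2^2}{\sigma^2}\le\frac{32\tau R^2}{\kappa\delta^2}\le32\delta R .$$

Dividing the conclusion of Lemma 8 by $d(A)>R$ and using (8), we get

$$\mu(J')\le3r/R+3\lambda(I^c)+768\delta\le3\lambda(I^c)+\varepsilon_2/16 .$$

Finally, $\lambda(I^c)\le2\sum_i\lambda_ix_i$ and $\mu(J\setminus J')\le2\sum_j\mu_jy_j$. ∎

#### 5) An update barely raises the potential

**Lemma 10.** *Step 3 increases $\Psi(E)$ by at most $\beta$.*

*Proof.* Put $\Delta=X+H-X'$. Then $|\Delta|_{\rm op}\le\sigma$. Since $\operatorname{rank}X\le2R$, the normalized singular values of $X+H$ beyond the first $2R$ sum to at most $|H|_*\le1$. Hence $|\Delta|_*\le2R\sigma+1\le2$.

Let $E'$ equal $W\circ L-X'=E-H+\Delta$ on $J_a$ and zero elsewhere. The error after the step is $2E'$. Also,

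$$\operatorname{rank}E'\le3R,\qquad |E'-E|_*\le3.$$

We claim that for every $\theta\in(0,1]$, the core $G$ of $\theta E'$ satisfies

$$m:=|G|_*\le32\delta. \tag{15}$$

Suppose $m>32\delta$. By (1), we can write $\Delta_{ij}=f_i^Tf'_j$ with $\operatorname{avg}\|f_i\|^2\le2$ and $\operatorname{avg}\|f'_j\|^2\le2$. Obtain $G'$ from $G$ by setting to zero the rows with $\|f_i\|^2>1/\delta$ and the columns with $\|f'_j\|^2>1/\delta$. At most a fraction $2\delta$ of each is affected.

The factors of $G$ have norm at most one and, by Lemma 6(ii), mean squared norm $m$. Thus (1) gives

$$|G-G'|_*\le2\sqrt{2\delta m}\le m/2.$$

Consequently, $m':=|G'|_*>16\delta$.

Absorbing $\theta$ into the row mask, write $G'=PE'Q=F+P\Delta Q$, where $F=P(E-H)Q$ and $Q$ vanishes outside $J_a$. The masks vanish on the affected rows and columns, so $\gamma(P\Delta Q)\le1/\delta$. It follows that $\gamma(F)\le2/\delta$. By (13) and (9),

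$$|F|_1\le\frac{4\tau}{\kappa\delta}\le\frac{4\delta^2}R .$$

The matrix $G'$ has rank at most $3R$ and entries in $[-1,1]$. Therefore

$$\frac{m'^2}{3R}\le|G'|_2^2=\langle G',F\rangle+\langle G',P\Delta Q\rangle\le\frac{4\delta^2}R+\frac{\delta m'}R .$$

This forces $m'<6\delta$, a contradiction. Hence (15) holds.

Let $k=\lceil\log_2(1/\delta)\rceil$. Lemma 6(i) gives $\Psi(2^{-k}E')\le\Psi(E)+6\delta$. We pass from $2^{-k}E'$ to $2E'$ by $k+1$ doublings. By Lemma 6(ii) and (15), each costs at most $64\delta$. The total increase is at most $\beta$ by (8). ∎

#### 6) Completion of the proof

Initially, $\Psi(E)=\Psi(\eta L)\le2\eta\sqrt r\le\beta$. There are at most $T$ updates. By Lemmas 6(iii) and 10,

$$\Psi(E_{\rm final})+\sum_{\text{damping steps}}s\Gamma\le(T+1)\beta\le\frac{\varepsilon_2B}{50}. \tag{16}$$

Summing Lemma 9 over the damping steps and using (10), we obtain

$$\frac1{N_2}\sum_{j\in J}q_j\le\frac{6\varepsilon_2B}{50}+\frac{\varepsilon_2}{16}\,2B\le\frac{\varepsilon_2B}4 .$$

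Thus at most $\varepsilon_2N_2/4$ inliers become inactive. If no column remains active, all of $J$ can be declared exceptional and we are done.

Otherwise $t=T$. Take an optimal factorization of $E_{\rm final}$, and put $\psi_i=\ln(1+\|u_i\|^2)$ and $\psi'_j=\ln(1+\|v_j\|^2)$. By (10) and (16), $\operatorname{avg}(p_i+\psi_i)\le3B$. Hence all but $\varepsilon_1N_1$ rows satisfy

$$p_i+\psi_i\le3B/\varepsilon_1=0.03T.$$

By (16), at most $\varepsilon_2N_2/50$ columns have $\psi'_j>B$. Every other active inlier satisfies $q_j+\psi'_j\le2B\le0.02T$. On these rows and columns,

$$|\hat L_{ij}-L_{ij}|\le\frac{\|u_i\|\|v_j\|}{W_{ij}}\le\eta^{-1}2^{-T}e^{0.05T}\le\eta^{-1}2^{-0.9T}.$$

The run of the algorithm does not depend on $(J,L)$, so the same output works for every inlier pair. ∎

### C. Proof of Proposition 4

Let $\theta$ be a small absolute constant, and put $\varepsilon_0=\theta^2$ and $h=\lfloor\theta N/k\rfloor\le r$. Given an instance $A$, overwrite $h-1$ further independent random $k\times k$ blocks with ones. Call the result $D$.

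Run the assumed algorithm on $D$, and view the ones in its output as a bipartite graph. While this graph has an induced path on four vertices, delete those four vertices. Every remaining component is complete bipartite. Accept if some component has at least $0.9k$ vertices on each side and the corresponding submatrix of $A$ has density at least $0.6$.

Without a planted block, Hoeffding's inequality and a union bound over submatrices show that the acceptance probability is $o(1)$.

With a planted block, $D$ contains $h$ independent and identically distributed blocks. Let $J$ consist of the columns that lie in at most one block, and let $L$ be the indicator of the blocks on $J$. Then $\operatorname{rank}L\le h$, and $D$ follows Data Model 1.

Call a vertex *bad* if it is exceptional for the algorithm or lies in two or more blocks. Counted with multiplicity, the expected number of vertices of the second kind is at most $2\theta^2N$. Thus, with probability at least $0.85$, the algorithm succeeds and there are $O(\theta^2N)$ bad vertices, counted with multiplicity.

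On the other vertices, the graph is a disjoint union of complete bipartite graphs and isolated vertices. Each deleted path therefore contains a bad vertex, so $O(\theta^2N)$ vertices are deleted.

All but $O(\theta h)$ blocks have at most $k/10$ vertices that are bad or deleted. The other vertices of such a block lie in one component. Since that component is complete bipartite, all its further vertices are bad. Distinct such blocks give distinct components, and only $O(\theta h)$ components contain more than $k/10$ bad vertices.

For small $\theta$, it follows that 99% of the blocks are *found*: some component has, on each side, at least $0.9k$ vertices of the block and at most $1.1k$ vertices in total. The matrix $D$ is a symmetric function of the blocks. Hence the original block is found with probability at least $0.85\cdot0.99>0.8$. Its component then has density at least $(0.9/1.1)^2>0.6$ in $A$, and the test accepts. ∎

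### D. Proof of Theorem 5

We first analyze the decoder.

**Lemma 11.** *Let $\mathcal U$ be the row space or the column space of $L$, and let $I$ be a uniformly random set of $n'\ge n$ coordinates. With probability at least $0.99$, the following hold.*

(i) *Every non-zero vector of $\mathcal U$ has at least $\nu n'/2$ non-zero entries in $I$.*

(ii) *Given an integer basis of the restriction $\mathcal U_I$, decoding in $\mathcal U_I$ takes polynomial time.*

(iii) *With probability at least $1-1/(200\bar N)$ over an independent Bernoulli$(\rho)$ subset of $I$, the decoder corrects all errors supported on that subset.*

*Proof.* A vector of minimal support in $\mathcal U$ is determined up to scale by at most $r-1$ of its zeros. There are thus at most $\bar N^r$ minimal supports. By the Chernoff bound for sampling without replacement, each meets $I$ in fewer than $\nu n'/2$ points with probability at most $e^{-\nu n'/8}$. For large $c_2$, a union bound gives (i) with probability at least $0.99$. We deduce (ii) and (iii) from (i).

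Each halving multiplies the Gram determinant of the weighted basis by at most $\exp(-6r/(\nu n'))$. After $k$ halvings, fewer than $\nu n'/2$ coordinates have been halved more than $2k/(\nu n')$ times. By (i), the other coordinates contain a non-zero maximal minor of the integer basis. The Cauchy–Binet formula then bounds the determinant below by $2^{-4rk/(\nu n')}$. Comparing the two bounds shows that $k$ is at most $n'$ times the logarithm of the initial determinant. The final minimization is a linear program. This proves (ii).

The final weights depend only on $\mathcal U_I$. Every unit vector $w$ of the weighted subspace satisfies

$$\|w\|_1\ge1/\|w\|_\infty\ge\sqrt{\nu n'/(8r)}.$$

Apply (7) to the unit sphere of this subspace, with $z=\sqrt{2\ln(200\bar N)}$. The expectation in (7) is at most $\sqrt r$. Thus, with the probability stated in (iii), the error set $\Omega'$ satisfies

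$$\sum_{i\in\Omega'}|w_i|\le\rho\|w\|_1+\sqrt r+z<\tfrac12\|w\|_1$$

for all such $w$, provided $c_2$ is large. By the triangle inequality, the uncorrupted vector is the unique weighted $\ell_1$ minimizer. ∎

We now follow the steps of Algorithm 2.

*Steps 1 and 2.* With probability at least $1-e^{-M}$, Theorem 2 applies to the sketch. Then $\operatorname{rank}\hat L\le2R$, and $\hat L$ is within $\xi$ of $L$ on the inliers, outside $\varepsilon_1M$ rows and $\varepsilon_2M$ columns. The set $I_0$ avoids the exceptional rows with probability at least $1-8R\varepsilon_1=0.99$.

Fewer than $8R$ outliers in the sketch are verified. Otherwise, the integer vectors of $8R$ of them would form a matrix entrywise within $\xi$ of a matrix of rank at most $2R$. Each of its minors of order $2R+1$ would be an integer of absolute value at most

$$(2R+1)!\,(2R+1)\,\xi\,(2\Lambda)^{2R}<1.$$

Its rank would thus be at most $2R$, contradicting Assumption 1(c).

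It follows that $J_0$ avoids all exceptional inliers and all verified outliers with probability at least $1-n(\varepsilon_2+8R/M)\ge0.98$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ no inlier is corrupted on more than half of $I_0$. On these events, the verified columns of $J_0$ are exactly its inliers, and $L_0=L(I_0,J_0)$.

*Steps 3 and 4.* The sets $I_0$ and $J_0$ are uniform subsets of all the rows and columns, and they are independent of $\Omega$. Apply Lemma 11 to both, and take a union bound over the $N_1+N_2$ error sets. The total failure probability is at most $0.03$.

By Lemma 11(i), restriction to $I_0$ is injective on the column space of $L$, and restriction to $J_0$ is injective on its row space. The column and row spaces of $L_0$ are therefore exactly these restrictions. By Lemma 11(iii), Step 3 returns $U=L(:,J_0)$, and Step 4 returns $L_0z_j=L(I_0,j)$ for every $j\in J$. Injectivity gives $Uz_j=L(:,j)$.

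*Step 5.* An inlier agrees with its column of $L$ on each sampled row outside $\Omega$, and each sampled row is outside $\Omega$ independently with probability $1/2+\kappa/2$. By Assumption 1(b), an outlier agrees with $Uz_j$ on at most half of all rows. Hoeffding's inequality bounds the probability of any misclassification by $N_2e^{-n\kappa^2/8}\le0.01$.

The failure probabilities sum to less than $0.1$. Since $\log(1/\xi)$ is polynomial in $R$ and $\log\Lambda$, the running time follows from Theorem 2 and Lemma 11(ii). The algorithm reads only the sketch, $n$ full columns and $8R+n$ full rows. ∎
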